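\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\def\g{{\bf g}}
\def\u{{\bf u}}
\def\v{{\bf v}}
\def\w{{\bf w}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\B{{\bf B}}
\def\I{{\bf I}}
\def\P{{\bf P}}
\def\EB{{\mathbb E}}
\def\RB{{\mathbb R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Convergence Proof for Lock-Free Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lock-free stochastic gradient methods let several threads update one shared vector, so reads may be inconsistent and writes may be lost. Zhao, Zhang and Li showed that two such methods, Hogwild!\ and AsySVRG, converge on smooth non-convex problems. Their proof compares the second moments of consecutive updates by induction and, for AsySVRG, tunes a Lyapunov function with recursively defined weights. In this paper, we give a proof that needs neither device. It consists of two inequalities between sums taken over a whole inner loop. The first gives the rate of Hogwild!, and the two together give the rate of AsySVRG. The AsySVRG theorem is recovered for every parameter choice that it allows, with a better constant and an explicit stepsize condition.
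\end{abstract}

\section{Introduction}
Training a model on $n$ instances usually amounts to solving
\begin{align}\label{problem}
\min_{\w\in\RB^d}~f(\w)=\frac1n\sum_{i=1}^n f_i(\w),
\end{align}
where $f_i$ is the loss on the $i$th instance. When the losses are non-convex, the standard goal is a point with $\EB\|\nabla f(\w)\|^2\le\epsilon$. Stochastic gradient descent~(SGD) finds one with $O(1/\epsilon^2)$ gradient evaluations~\citep{GL13}. The variance reduced method SVRG~\citep{JZ13} needs $O(n+n^{2/3}/\epsilon)$.

For sequential SVRG, several proofs of this bound are available. \citet{Reddi16} add to $f$ a multiple of the squared distance to the snapshot, with weights defined by a backward recursion. \citet{AH16} cut each inner loop into shorter pieces, apply a mirror descent inequality on each piece, and change the snapshot to a weighted average. \citet{Lei17} make the length of the inner loop random. \citet{LL18} give a direct argument without a Lyapunov function, but it uses mini-batches to reach $n^{2/3}$ and gives $O(n/\epsilon)$ with one sample per step.

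For parallel methods, \citet{Lian15} analyze SGD and \citet{HH16} analyze SVRG, in models where no write is lost. The second work uses the Lyapunov function of \citet{Reddi16}. \citet{FL17} obtain the sequential complexity of SVRG for delays up to $n^{1/3}$. \citet{ZZL17}, referred to as ZZL below, allow threads to overwrite each other. In that model they prove convergence of Hogwild!~\citep{Recht11} and, as their principal result, of AsySVRG~\citep{ZL16}. Their argument uses seven lemmas, an auxiliary ratio $\rho$ that controls consecutive second moments, and a Lyapunov recursion with a further parameter $\beta$. The recursion must then be solved and tuned to get a complexity bound.

In this paper, we work in the model of ZZL with the algorithms unchanged. The descent inequality has an error term, proportional to the total squared length of the updates. It also has a favorable term, the squared gradient at the points that the threads read, which ZZL discard in their first lemma. We show that over one inner loop the favorable term pays for the entire error. The results are as follows:
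\begin{itemize}
\item One descent lemma covers both methods. It gives the $O(1/\sqrt{\tilde T})$ rate of Hogwild!\ after $\tilde T$ updates at once.
\item One more lemma leads to the $O(1/\tilde T)$ rate of AsySVRG. The proof has no Lyapunov function, no comparison of consecutive moments, no subdivision of the loop and no auxiliary parameter to tune.
\item Our stepsize condition follows from the hypotheses of Theorem~2 of ZZL, and our bound implies theirs. The $n^{2/3}/\epsilon$ complexity follows by substitution.
\end{itemize}

The individual tools are known. Bounding the read error pathwise and summing it over the iterations is standard~\citep{Lian15,Mania15,Reddi15}. The favorable term is also kept by \citet{Lian15} and \citet{HH16}. The variance bound, and the plan of charging the variance of a loop to the progress made in it, appear in \citet{AH16}. Splitting a displacement into drift and noise is the ``improve or localize'' argument used for saddle points~\citep{Dan18,Jin19}. \citet{JYL26} absorb a summed error in a similar way for a different algorithm, which uses a delayed recursive estimator. Our contribution is to combine these tools so that the rest of the lock-free analysis becomes unnecessary.

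\section{Preliminary}
Throughout, $\|\cdot\|$ is the Euclidean norm, $\eta>0$ is the stepsize, $p$ is the number of threads, and the initial point $\w_0$ is fixed.

\begin{assumption}\label{ass:smooth}
There is $L>0$ such that $\|\nabla f_i(\x)-\nabla f_i(\y)\|\le L\|\x-\y\|$ for all $i,\x,\y$.
\end{assumption}
In particular, $f(\y)\le f(\x)+\nabla f(\x)^T(\y-\x)+\frac L2\|\y-\x\|^2$.

We describe a run of lock-free updates, numbered $m=0,\ldots,N$, by the write sequence $\u_m$ and the read sequence $\hat\u_m$ of \citet{ZL16} and ZZL:
\begin{align}\label{model}
\u_{m+1}=\u_m-\eta\B_m\v_m,\qquad
\hat\u_m=\u_{a(m)}-\eta\sum_{j=a(m)}^{m-1}\P_{m,j}\v_j .
\end{align}
Here $\B_m$ and $\P_{m,j}$ are random diagonal matrices with entries in $\{0,1\}$. The first marks the coordinates of update $m$ that survive overwriting. The second marks the coordinates of update $j$ that read $m$ sees. With $i_m$ the sampled index, the update vector is
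\begin{align*}
\v_m=\begin{cases}
\nabla f_{i_m}(\hat\u_m)&\text{for Hogwild!,}\\
\nabla f_{i_m}(\hat\u_m)-\nabla f_{i_m}(\u_0)+\nabla f(\u_0)&\text{for AsySVRG.}
\end{cases}
\end{align*}

\begin{assumption}\label{ass:delay}
There is an integer $\tau\ge0$ such that $\max\{0,m-\tau\}\le a(m)\le m$.
\end{assumption}

\begin{assumption}\label{ass:mask}
Given $(\u_0,\u_m,\hat\u_m)$, the index $i_m$ is uniform and independent of $\B_m$, and the mean of $\B_m$ is a matrix $\B\succeq\alpha\I$, where $\alpha>0$.
\end{assumption}

These are Assumptions 2--4 of ZZL, with the conditioning used in their proofs written out. Note that $\B$ is diagonal with entries in $[\alpha,1]$. Each iterate takes finitely many values, so all expectations below are finite.

Write $\g_m=\nabla f(\u_m)$ and $\hat\g_m=\nabla f(\hat\u_m)$. For both methods, Assumption~\ref{ass:mask} gives
\begin{align}\label{mean}
\EB[\B_m\v_m\mid\u_0,\u_m,\hat\u_m]=\B\hat\g_m .
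\end{align}
Sums over $m$ run from $0$ to $N$. The analysis concerns the two quantities
\begin{align*}
S=\sum_m\EB\|\v_m\|^2,\qquad
H=\sum_m\EB\,\hat\g_m^T\B\hat\g_m\ \ge\ \alpha\sum_m\EB\|\hat\g_m\|^2 .
\end{align*}
We abbreviate $\theta=L\eta$ and $\kappa=\theta+4\theta^2\tau^2$. The following lemma serves both methods.

\begin{lemma}\label{lem:descent}
Under Assumptions \ref{ass:smooth}--\ref{ass:mask},
\begin{align}
\sum_m\EB\|\hat\u_m-\u_m\|^2&\le\eta^2\tau^2S,\label{gap}\\
\alpha\sum_m\EB\|\g_m\|^2+H&\le\frac2\eta\,\EB[f(\u_0)-f(\u_{N+1})]+\kappa S.\label{descent}
\end{align}
\end{lemma}
\begin{proof}
By (\ref{model}), $\hat\u_m-\u_m=\eta\sum_{j=a(m)}^{m-1}(\B_j-\P_{m,j})\v_j$, and each matrix in this sum has norm at most $1$. Hence
\[
\|\hat\u_m-\u_m\|^2\le\eta^2\tau\sum_{j=\max\{0,m-\tau\}}^{m-1}\|\v_j\|^2 .
\]
Each $j$ occurs for at most $\tau$ values of $m$, which proves (\ref{gap}). Next, smoothness and (\ref{mean}) give
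\[
2\,\EB\,\g_m^T\B\hat\g_m\le\frac2\eta\,\EB[f(\u_m)-f(\u_{m+1})]+\theta\,\EB\|\v_m\|^2,
\]
while
\begin{align*}
2\g_m^T\B\hat\g_m
&=\g_m^T\B\g_m+\hat\g_m^T\B\hat\g_m-(\g_m-\hat\g_m)^T\B(\g_m-\hat\g_m)\\
&\ge\alpha\|\g_m\|^2+\hat\g_m^T\B\hat\g_m-L^2\|\hat\u_m-\u_m\|^2 .
\end{align*}
Sum over $m$, and use (\ref{gap}) and $\theta+\theta^2\tau^2\le\kappa$ to get (\ref{descent}).
\end{proof}

\section{Hogwild! for Non-Convex Problems}
Algorithm~\ref{alg:hog} recalls Hogwild!. Its whole execution is a single run with $N+1=\tilde T=pT$ updates. We denote its write and read sequences by $\w_t$ and $\hat\w_t$.

\begin{algorithm}[!ht]
\caption{Hogwild!}\label{alg:hog}
\small
\begin{algorithmic}
\STATE Store $\w_0$ in the shared vector $\w$.
\STATE Each of the $p$ threads repeats $T$ times, without locks:
\STATE \quad copy $\w$ to $\hat\w$, sample $i$ uniformly, and subtract $\eta\nabla f_i(\hat\w)$ from $\w$.
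\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:hog}
Suppose that Assumptions \ref{ass:smooth}--\ref{ass:mask} hold, that $f\ge f^*$, and that $\|\nabla f_i(\w)\|\le V$ for all $i,\w$. Let $A=2(f(\w_0)-f^*)/\alpha$ and $C\ge V^2(L+4L^2\eta\tau^2)/\alpha$. Then
\[
\frac1{\tilde T}\sum_{t=0}^{\tilde T-1}\EB\left[\|\nabla f(\w_t)\|^2+\|\nabla f(\hat\w_t)\|^2\right]\le\frac{A}{\eta\tilde T}+\eta C .
\]
For $\eta=\sqrt{A/(\tilde TC)}$, the right side equals $2\sqrt{AC/\tilde T}$.
\end{theorem}
\begin{proof}
Divide (\ref{descent}) by $\alpha\tilde T$, and use $S\le\tilde TV^2$ and $H\ge\alpha\sum_m\EB\|\hat\g_m\|^2$.
\end{proof}

Theorem~1 of ZZL implicitly takes $f^*=0$ and uses the constant $C=\frac{V^2}{\alpha}\bigl(L+4L^2\eta\tau\rho\frac{\rho^\tau-1}{\rho-1}\bigr)$ with $\rho>1$. This choice is admissible above, because $\frac{\rho^\tau-1}{\rho-1}\ge\tau$. Their proof arrives at the same bound $A/(\eta\tilde T)+\eta C$, for the write sequence alone. Its last line drops a factor $2$ and states the value as $\sqrt{AC/\tilde T}$. Theorem~\ref{thm:hog} contains their result with this slip corrected.

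We recover their printed constant only asymptotically. Let $x^2$ and $y^2$ be the averages in Theorem~\ref{thm:hog} over the write and read sequences, at the stated stepsize. Then $\min\{x,y\}\le\sqrt{\eta C}$, and (\ref{gap}) gives $|x-y|\le\theta\tau V\le\tau\sqrt{\theta\eta C}$. So $x^2\le(1+\tau\sqrt\theta)^2\sqrt{AC/\tilde T}$, where $\theta\to0$ as $\tilde T\to\infty$.

\section{AsySVRG for Non-Convex Problems}
Algorithm~\ref{alg:svrg} recalls AsySVRG. Its $t$th inner loop is a run with $N+1=\tilde M=pM$ updates, whose write sequence goes from $\u_{t,0}=\w_t$ to $\u_{t,\tilde M}=\w_{t+1}$. We omit $t$ when only one loop is involved. No bound on the gradients is assumed in this section.

\begin{algorithm}[!ht]
\caption{AsySVRG}\label{alg:svrg}
\small
\begin{algorithmic}
\FOR{$t=0,\ldots,T-1$}
\STATE Store $\w_t$ in the shared vector $\u$, and compute $\nabla f(\w_t)$ using all threads.
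\STATE Each of the $p$ threads repeats $M$ times, without locks:
\STATE \quad copy $\u$ to $\hat\u$, sample $i$ uniformly, and subtract $\eta(\nabla f_i(\hat\u)-\nabla f_i(\w_t)+\nabla f(\w_t))$ from $\u$.
\STATE When all threads have finished, set $\w_{t+1}=\u$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In view of (\ref{descent}), it is enough to prove $\kappa S\le H$. The variance of $\v_m$ depends on the distance to the snapshot $\u_0$, so we first bound that distance. The point is that the means of the steps add linearly, while the noise adds in squares.

\begin{lemma}\label{lem:dist}
For $0\le m\le N$, we have $\left(\EB\|\u_m-\u_0\|^2\right)^{1/2}\le\eta\bigl(\sqrt{NH}+\sqrt S\bigr)$.
\end{lemma}
\begin{proof}
Let $r_m$, $d_m$ and $s_m$ be the root mean square norms of $(\u_m-\u_0)/\eta$, $\B\hat\g_m$ and $\v_m$. Expanding the square and applying (\ref{mean}) and Cauchy--Schwarz to the cross term, we get
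\[
r_{m+1}^2\le r_m^2+2r_md_m+s_m^2\le(r_m+d_m)^2+s_m^2 .
\]
Put $D_m=\sum_{j<m}d_j$ and $\sigma_m=(\sum_{j<m}s_j^2)^{1/2}$. Then $r_m\le D_m+\sigma_m$. Indeed, $r_0=0$, and the induction step is the triangle inequality in the plane:
\[
r_{m+1}\le\sqrt{(D_{m+1}+\sigma_m)^2+s_m^2}\le D_{m+1}+\sigma_{m+1}.
\]
Finally, $\sigma_m\le\sqrt S$, and $D_m\le\sqrt{NH}$ by Cauchy--Schwarz and $\B^2\preceq\B$.
\end{proof}

\begin{theorem}\label{thm:svrg}
Suppose that Assumptions \ref{ass:smooth}--\ref{ass:mask} hold in every inner loop. Let $N=\tilde M-1$, $\theta=L\eta$ and $\kappa=\theta+4\theta^2\tau^2$. If
\begin{align}\label{step}
\kappa\left(\frac1\alpha+2\theta^2N^2\right)\le\frac12,
\end{align}
then
\[
\frac1{T\tilde M}\sum_{t=0}^{T-1}\sum_{m=0}^{\tilde M-1}\EB\|\nabla f(\u_{t,m})\|^2\le\frac{2\,(f(\w_0)-\EB f(\w_T))}{\alpha\eta T\tilde M}.
\]
\end{theorem}
\begin{proof}
Fix an inner loop. Given $(\u_0,\u_m,\hat\u_m)$, the vector $\v_m$ has mean $\hat\g_m$. Its variance is that of $\nabla f_{i_m}(\hat\u_m)-\nabla f_{i_m}(\u_0)$, which is at most $L^2\|\hat\u_m-\u_0\|^2$. Therefore
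\[
S\le\frac H\alpha+L^2\sum_m\EB\|\hat\u_m-\u_0\|^2 .
\]
Split $\hat\u_m-\u_0$ into $\u_m-\u_0$, which vanishes for $m=0$, and $\hat\u_m-\u_m$. Minkowski's inequality, Lemma~\ref{lem:dist} and (\ref{gap}) give
\[
\Bigl(\sum_m\EB\|\hat\u_m-\u_0\|^2\Bigr)^{1/2}\le\eta N\sqrt H+\eta(\sqrt N+\tau)\sqrt S .
\]
Combining the two displays,
\begin{align}\label{self}
S\le\left(\frac1\alpha+2\theta^2N^2\right)H+2\theta^2(\sqrt N+\tau)^2S .
\end{align}
By (\ref{step}), the coefficient of $H$ is at most $1/(2\kappa)$. By Cauchy--Schwarz, $\alpha\le1$ and (\ref{step}), the coefficient of $S$ satisfies
\[
2\theta^2(\sqrt N+\tau)^2\le2(\theta+4\theta^2\tau^2)\left(\theta N+\tfrac14\right)\le\kappa(1+2\theta^2N^2)\le\tfrac12 ,
\]
where the middle step uses $\theta N\le\theta^2N^2+\frac14$. Thus (\ref{self}) gives $\kappa S\le H$, and (\ref{descent}) becomes
\[
\alpha\sum_m\EB\|\nabla f(\u_{t,m})\|^2\le\frac2\eta\,\EB[f(\w_t)-f(\w_{t+1})].
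\]
Summing over $t$ completes the proof.
\end{proof}

This finishes the convergence analysis. To confirm that nothing has been lost, we state Theorem~2 of ZZL in its original parameters.

\begin{corollary}\label{cor:zzl}
Suppose that Assumptions \ref{ass:smooth}--\ref{ass:mask} hold in every inner loop. Let $\rho>1$, $\beta>0$, $c_{\tilde M}=0$, and
\begin{align*}
h_m&=\left(\frac{\eta L^2}2+\frac{2c_m\eta}\beta\right)\frac{4\tau\rho^2(\rho^\tau-1)}{\rho-1}+\rho\left(c_m+\frac L2\right),\\
c_m&=(1+\beta\eta)c_{m+1}+2L^2\eta^2h_{m+1},\\
\gamma&=\min_{0\le m<\tilde M}\left(\frac{\alpha\eta}2-\frac{2c_{m+1}\eta}\beta-2\eta^2h_{m+1}\right).
\end{align*}
If $\gamma>0$, then (\ref{step}) holds and $\gamma<\alpha\eta/2$. Consequently,
\[
\frac1{T\tilde M}\sum_{t=0}^{T-1}\sum_{m=0}^{\tilde M-1}\EB\|\nabla f(\u_{t,m})\|^2\le\frac{f(\w_0)-\EB f(\w_T)}{T\tilde M\gamma}.
\]
\end{corollary}
The verification only compares constants and is given in the Appendix. ZZL also need the inequality between $\rho$ and $\eta$ in their Lemma~5, which is not required here.

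\subsection{Computation Complexity}
Suppose that $f\ge f^*$, $\Delta=f(\w_0)-f^*>0$ and $p\le n$. Take $M=\lceil n/p\rceil$, so that $n\le\tilde M<2n$, and set
\[
\eta=\frac1{5LK},\qquad K=\max\left\{\tilde M^{2/3},\ \sqrt{\tau\tilde M},\ \frac1\alpha,\ \frac\tau{\sqrt\alpha}\right\}.
\]
The left side of (\ref{step}) is then
\[
\frac\theta\alpha+\frac{4\theta^2\tau^2}\alpha+2\theta^3N^2+8\theta^4\tau^2N^2\le\frac15+\frac4{25}+\frac2{125}+\frac8{625}<\frac12 .
\]
By Theorem~\ref{thm:svrg}, after $T=\lceil10LK\Delta/(\alpha\tilde M\epsilon)\rceil$ outer iterations, a uniformly chosen iterate $\u_{t,m}$ has expected squared gradient norm at most $\epsilon$. One outer iteration evaluates $n+2\tilde M\le3\tilde M$ component gradients, so the total is at most
\[
6n+\frac{30LK\Delta}{\alpha\epsilon}.
\]
For fixed $\alpha$ and $\tau$ this is $O(n+n^{2/3}/\epsilon)$, shared evenly by the $p$ threads. This is the complexity obtained by ZZL, who leave out the $O(n)$ cost of the first outer iteration. The same order holds for all $\tau=O(n^{1/3})$, which matches the range of delays in \citet{FL17}.

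\section{Conclusion}
We have given a short proof that Hogwild!\ and AsySVRG converge on non-convex problems when reads are inconsistent and writes can be lost. Both results come from the descent inequality (\ref{descent}). For Hogwild!, its error term is bounded by assumption. For AsySVRG, inequality (\ref{self}) shows that the gradients at the read points cancel it.

\appendix
\section{Appendix}
\subsection{Proof of Corollary \ref{cor:zzl}}
\begin{proof}
Put $b=\beta\eta$. All $c_m$ are nonnegative and $\frac{\rho^\tau-1}{\rho-1}\ge\tau$, so
\[
h_m\ge c_m+\frac{\kappa}{2\eta},\qquad \eta c_m\ge(1+b)\,\eta c_{m+1}+\theta^2\kappa .
\]
Since $c_{N+1}=0$, it follows that $\eta c_1\ge\theta^2\kappa\sum_{k=0}^{N-1}(1+b)^k$. The term $m=0$ in the definition of $\gamma$ now gives
\[
\frac\gamma\eta\le\frac\alpha2-\kappa-2\eta c_1\frac{1+b}b\le\frac\alpha2-\kappa-2\theta^2\kappa\sum_{k=1}^N\frac{(1+b)^k}b .
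\]
The $k$th summand is at least $2k-1$. This is clear for $k=1$, and for $k\ge2$ Bernoulli's inequality gives $(1+b)^k\ge(1+kb/2)^2\ge2kb$. The sum is therefore at least $N^2$, and
\[
0<\frac\gamma\eta\le\frac\alpha2-\kappa(1+2\theta^2N^2).
\]
Hence $\gamma<\alpha\eta/2$. As $\alpha\le1$, we also have $\kappa(1/\alpha+2\theta^2N^2)\le\kappa(1+2\theta^2N^2)/\alpha<1/2$, which is (\ref{step}). Theorem~\ref{thm:svrg} then gives the stated bound.
\end{proof}

\end{document}
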